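\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of superlinear and quadratic convergence of the
stabilized sequential quadratic semidefinite programming method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamakawa proved that the stabilized sequential quadratic semidefinite
programming (SQSDP) method converges superlinearly under the strict
Robinson constraint qualification and the second-order sufficient
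condition, and quadratically if the Hessian approximation is accurate to
first order. We give a short proof of this theorem that uses only matrix
algebra, compactness, and calculus. It rests on one estimate for a
perturbed optimality system, which remains valid when any nonnegative
multiple of the identity is added to the Hessian. Applied to the step, the
estimate shows that the subproblem is solvable. Applied to the new error,
it gives the rate of convergence.
\end{abstract}

\section{Introduction}

This paper concerns the nonlinear semidefinite programming (NSDP) problem
\begin{equation}\label{nsdp}
\operatorname*{minimize}_{x\in\R^n}\ f(x)
\quad\text{subject to}\quad g(x)=0,\quad X(x)\succeq O,
\end{equation}
with $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$, and $X\colon\R^n\to\Sym^d$
of class $C^2$. Here $\Sym^d$ is the space of real symmetric matrices of
order $d$, and $M\succeq O$ means that $M$ lies in the positive
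semidefinite cone $\Sym^d_+$.

Stabilized sequential quadratic programming (SQP) was introduced for
nonlinear programs by Wright~\cite{Wr}. Its local theory was sharpened by
Hager~\cite{Ha} and by Fern\'andez and Solodov~\cite{FS}. Yamakawa and
Okuno~\cite{YO} gave a globally convergent version for~\eqref{nsdp}.
Yamakawa~\cite{Ya} then proved local superlinear and quadratic convergence
under the strict Robinson constraint qualification (SRCQ) and the
second-order sufficient condition (SOSC). Two later analyses are close to
this theorem but do not contain it. The Banach space result~\cite{YaB}
assumes a second-order condition without the curvature term of the cone,
which is more restrictive for~\eqref{nsdp}. Hang and Sarabi~\cite{HS} need
no constraint qualification, but they rely on a polyhedral structure that
$\Sym^d_+$ lacks.

The proof in~\cite{Ya} has four stages. First, a block formula for the
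directional derivative of the projection onto $\Sym^d_+$ leads to an error
bound for the Karush--Kuhn--Tucker (KKT) residual. Second, the subproblem
is restricted to a ball and its minimizers are shown to converge. This
uses the error bound, the fact that the SOSC implies strict local
optimality, and theorems on uniqueness and local boundedness of
multipliers. Third, another limiting argument bounds the step by the
residual. Fourth, the residual at the new point is estimated. Part of this
work can be replaced by quoting the isolated calmness of the KKT solution
map under the SRCQ and the SOSC~\cite{DSZ,HSZ}, as in the analysis of
ordinary SQP in~\cite{Bo,MMS}. The difficulty then passes to the quoted
stability theorem.

Our aim is to prove the whole theorem directly. We replace the four stages
by one estimate, Proposition~\ref{prop}, and use none of the results just
listed. Two observations make this possible.
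\begin{itemize}
\item The multiplier $\mu\ge0$ of the ball constraint only adds $\mu I$ to
the Hessian, and this term has a favorable sign. Hence the estimate that
gives the rate also shows that the ball constraint is inactive.
\item The curvature term in the SOSC comes out of an elementary inequality
between two complementary pairs of matrices (Lemma~\ref{lem:curv}). No
splitting into spectral blocks is needed, and the projection is never
differentiated.
\end{itemize}
Remark~\ref{rem:credit} records the origins of the ideas that we borrow.

Section~\ref{sec:pre} states the optimality conditions and the perturbed
system. Section~\ref{sec:method} recalls the method,
Section~\ref{sec:conv} contains the proof, and Section~\ref{sec:end} closes
with some comments.

We use the following notation. Matrices carry the trace inner product and
the Frobenius norm, and product spaces carry the induced Euclidean
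structure. (Superlinear and quadratic convergence do not depend on the
norm.) Hessians, their approximations, and Jacobians are measured in the
operator norm. We write $J^\top$ for an adjoint, $M^\dagger$ for the
Moore--Penrose inverse, $\mathcal P$ for the metric projection onto
$\Sym^d_+$, and $B(v,r)$ for the closed ball with center $v$ and radius
$r$.

\section{Preliminaries}\label{sec:pre}

We use three elementary facts. If $Y,Z\succeq O$, then $\ip YZ\ge0$, with
equality if and only if $YZ=O$. The equation $Y=\mathcal P(Y-Z)$ holds if
and only if $Y,Z\succeq O$ and $\ip YZ=0$. Finally, $\mathcal P$ is
nonexpansive.

\subsection{Optimality conditions for NSDP}

To treat the two constraints together, put
\[
\Y=\R^m\times\Sym^d,\qquad K=\{0\}\times\Sym^d_+,\qquad
K^+=\R^m\times\Sym^d_+,\qquad G=(g,X),\qquad J(x)=G'(x).
\]
Thus $K^+$ is the dual cone of $K$. For $v=(x,\lambda)\in\R^n\times\Y$,
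the Lagrangian is $L(v)=f(x)-\ip{\lambda}{G(x)}$.

\begin{definition}
A point $v=(x,\lambda)$ is a \emph{KKT point} if $\nabla_xL(v)=0$ and
$K\ni G(x)\perp\lambda\in K^+$.
\end{definition}

Fix a KKT point $v_*=(x_*,\lambda_*)$ with $\lambda_*=(y_*,Z_*)$, and write
\[
G_*=G(x_*),\quad X_*=X(x_*),\quad J_*=J(x_*),\quad \A=X'(x_*),\quad
H_*=\nabla^2_{xx}L(v_*).
\]
Then $X_*Z_*=Z_*X_*=O$. Let $\T$ be the tangent cone of $\Sym^d_+$ at
$X_*$, that is, the closure of $\{t(Y-X_*): t\ge0,\ Y\succeq O\}$.

\begin{definition}
The \emph{SRCQ} holds at $v_*$ if every element of $\Y$ has the form
$J_*u+(0,\Gamma)$ with $u\in\R^n$, $\Gamma\in\T$, and $\ip{Z_*}{\Gamma}=0$.
\end{definition}

\begin{definition}
The \emph{SOSC} holds at $v_*$ if
\[
\ip{H_*u}{u}+2\ip{Z_*}{(\A u)X_*^\dagger(\A u)}>0
\]
for every nonzero $u$ in the critical cone
$C=\{u:\ \ip{\nabla f(x_*)}{u}=0,\ g'(x_*)u=0,\ \A u\in\T\}$.
\end{definition}

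These are the conditions used in~\cite{Ya}.

\subsection{A perturbed system related to NSDP}

Take as data a matrix $H\in\Sym^n$, a linear map $J\colon\R^n\to\Y$,
numbers $\sigma,\mu\ge0$, and perturbations $a\in\R^n$ and $b\in\Y$. We
study the following system in $(u,p)\in\R^n\times\Y$:
\begin{equation}\label{sys}
(H+\mu I)u+a=J^\top p,\qquad w:=Ju+\sigma p+b,\qquad
K\ni G_*+w\perp\lambda_*+p\in K^+.
\end{equation}
Given a solution, we always write
\[
w=(0,E),\qquad Y=X_*+E,\qquad \lambda_*+p=(y,Z).
\]
Then $Y,Z\succeq O$ and $YZ=O$. Expanding $(X_*+E)Z$ and
$\ip{Y-X_*}{Z-Z_*}$ gives
\begin{equation}\label{comp}
X_*Z=-EZ,\qquad -\ip wp=\ip{X_*}{Z}+\ip{Z_*}{Y}\ \ge\ \ip{Z_*}{Y}\ \ge\ 0.
\end{equation}

\section{Stabilized SQSDP method}\label{sec:method}

For $v=(x,\lambda)$ with $\lambda=(y,Z)$, the method of~\cite{Ya} takes as
its stabilization parameter the residual
\[
\sigma(v)=\|\nabla_xL(v)\|+\|g(x)\|+\|X(x)-\mathcal P(X(x)-Z)\|.
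\]
This function is locally Lipschitz and vanishes exactly at KKT points. In
particular, $\sigma(v)=\mathcal O(\|v-v_*\|)$. Given an approximation
$H(v)\in\Sym^n$ of $\nabla^2_{xx}L(v)$, the subproblem is
\[
\mathrm P(v)\qquad
\begin{aligned}
&\operatorname*{minimize}_{(\xi,\pi)\in\R^n\times\Y}
&&\ip{\nabla f(x)}{\xi}+\tfrac12\ip{H(v)\xi}{\xi}
  +\tfrac12\sigma(v)\|\pi\|^2\\
&\text{subject to}&&G(x)+J(x)\xi+\sigma(v)(\pi-\lambda)\in K.
\end{aligned}
\]
For a radius $\nu>0$, let $\mathrm Q(v)$ be $\mathrm P(v)$ with the extra
constraint $\|\xi\|\le\nu$. As Lemma~\ref{lem:sub} will show, when
$\sigma(v)>0$ the first-order conditions of these problems have the form
\begin{equation}\label{kkt}
\begin{gathered}
\nabla f(x)+(H(v)+\mu I)\xi=J(x)^\top\pi,\\
K\ni G(x)+J(x)\xi+\sigma(v)(\pi-\lambda)\perp\pi\in K^+,
\end{gathered}
\end{equation}
with $\mu=0$ for $\mathrm P(v)$ and some $\mu\ge0$ for $\mathrm Q(v)$. We
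call $(\xi,\pi)$ \emph{admissible at $v$} if $\|\xi\|\le\nu$ and
\eqref{kkt} holds with $\mu=0$. This includes every local minimizer of
$\mathrm P(v)$ with $\|\xi\|\le\nu$.

\begin{algo}[Stabilized SQSDP method]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take a starting point $v_0=(x_0,\lambda_0)$ and put $k=0$.
\item[Step 1.] Stop if $\sigma(v_k)=0$.
\item[Step 2.] Solve $\mathrm P(v_k)$ for an admissible pair
$(\xi_k,\pi_k)$.
\item[Step 3.] Put $v_{k+1}=(x_k+\xi_k,\pi_k)$, increase $k$ by one, and
return to Step~1.
\end{description}
\end{algo}

\begin{remark}
Some localization in Step~2 is necessary. Take $n=d=1$, $f(x)=x-x^2/2$,
$X(x)=x$, $H(v)=-1$, and no equality constraint. The SRCQ and the SOSC hold
at $v_*=(0,1)$. Yet for $v$ near $v_*$, problem $\mathrm P(v)$ is unbounded
below and has the remote stationary point $(\xi,\pi)=(1-x,0)$.
In~\cite{Ya} the localization is made within the analysis, where the step
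is a global minimizer of $\mathrm Q(v)$ for a small $\nu$.
Theorem~\ref{thm} covers that choice and every other admissible one.
\end{remark}

\begin{remark}\label{rem:credit}
Problem $\mathrm Q(v)$ is taken from~\cite{Ya}. Reading a Newton step as a
solution of a perturbed optimality system is classical; see
Bonnans~\cite{Bo}. Lemma~\ref{lem:dual} is a form of the known stability of
multipliers under the SRCQ~\cite[Proposition~4.47]{BS}. For $\sigma=\mu=0$,
Proposition~\ref{prop} is essentially the isolated calmness property
of~\cite{DSZ,HSZ}. The congruence in Lemma~\ref{lem:curv} is an approximate
Schur complement. Jarre~\cite{Ja} used Schur complements to derive the
curvature term, and Zheng and Ding~\cite{ZD} use both them and direct
expansions of $YZ=O$. Excluding boundary solutions by a bound that is
uniform in $\mu$ is in the spirit of the Leray--Schauder principle. What we
add is the uniformity of Proposition~\ref{prop} in $\mu$, its direct proof,
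and its use for both solvability and the rate.
\end{remark}

\section{Local convergence of Algorithm~\ref{alg}}\label{sec:conv}

As in~\cite{Ya}, we assume throughout that $H(v)\to H_*$ as $v\to v_*$, and
we refer to the following hypotheses.
\begin{description}
\item[(A1)] The point $v_*$ satisfies the SRCQ.
\item[(A2)] The point $v_*$ satisfies the SOSC.
\item[(A3)] The maps $f''$ and $G''$ are Lipschitz continuous near $x_*$.
\end{description}
The first lemma controls the multiplier. It is the only place where the
SRCQ is used directly.

\begin{lemma}\label{lem:dual}
Under {\rm(A1)} there is $\kappa>0$ such that
\[
\|p\|\le\kappa\bigl(\|J_*^\top p\|+\|X_*Z\|\bigr)
\qquad\text{whenever }\lambda_*+p=(y,Z)\in K^+.
\]
\end{lemma}

\begin{proof}
Otherwise there are $p_j\ne0$, with $\lambda_*+p_j=(y_j,Z_j)\in K^+$, such
that $J_*^\top p_j$ and $X_*Z_j=X_*(Z_j-Z_*)$ are $o(\|p_j\|)$. Along a
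subsequence, $p_j/\|p_j\|$ tends to a unit vector $q=(\eta,Q)$ with
$J_*^\top q=0$ and $X_*Q=O$. By (A1), $-q=J_*u+(0,\Gamma)$ with
$\Gamma\in\T$ and $\ip{Z_*}{\Gamma}=0$. Taking the inner product with $q$
gives $\ip Q\Gamma=-1$.

Let $N$ be the orthogonal projector onto $\ker X_*$. Then $Q=NQN$ and
$Z_*=NZ_*N$, so $\ip{Z_*}{N\Gamma N}=0$. Also $N\Gamma N\succeq O$ by the
definition of $\T$. This gives the contradiction
\[
\ip Q\Gamma=\ip{Q}{N\Gamma N}
=\lim_{j\to\infty}\frac{\ip{Z_j}{N\Gamma N}}{\|p_j\|}\ge0.\qedhere
\]
\end{proof}

The second lemma produces the curvature term of the SOSC. Each of
$\ip{X_*}{Z}$ and $\ip{Z_*}{Y}$ supplies one half of it.

\begin{lemma}\label{lem:curv}
Every solution of~\eqref{sys} satisfies
\[
-\ip wp\ \ge\ \ip{Z+Z_*}{EX_*^\dagger E}
-\ip{Z_*}{EX_*^\dagger EX_*^\dagger E}.
\]
\end{lemma}

\begin{proof}
The identity $X_*Z=-EZ$ and its transpose give $X_*ZX_*=EZE$. Taking the
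inner product with $X_*^\dagger$, we get
\[
\ip{X_*}{Z}=\ip{Z}{EX_*^\dagger E}.
\]
Next put $S=X_*^\dagger E$. We have $Z_*YS=Z_*EX_*^\dagger E$ and
$S^\top YS=EX_*^\dagger E+EX_*^\dagger EX_*^\dagger E$. Since
$Y\succeq O$,
\[
0\le\ip{Z_*}{(I-S)^\top Y(I-S)}
=\ip{Z_*}{Y}-\ip{Z_*}{EX_*^\dagger E}
+\ip{Z_*}{EX_*^\dagger EX_*^\dagger E}.
\]
Insert these two relations into~\eqref{comp}.
\end{proof}

We can now prove the main estimate. Note that it places no upper bound on
$\mu$ or on $\|p\|$.

\begin{proposition}\label{prop}
Under {\rm(A1)} and {\rm(A2)} there are $\delta,c>0$ with the following
property. If $(u,p)$ solves~\eqref{sys} for some data with
$\sigma,\mu\ge0$, and
\begin{equation}\label{small}
\max\{\|H-H_*\|,\ \|J-J_*\|,\ \sigma,\ \|b\|,\ \|u\|\}\le\delta,
\end{equation}
then $\|u\|\le c(\|a\|+\|b\|)$. If moreover $\mu=0$, then
$\|(u,p)\|\le c(\|a\|+\|b\|)$.
\end{proposition}

\begin{proof}
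We first bound $p$ in terms of $u$. By~\eqref{comp},
$\|w\|^2=\ip{w}{Ju+b}+\sigma\ip wp\le\ip{w}{Ju+b}$. Hence
$\|E\|=\|w\|\le\|Ju+b\|$, and so
\[
\|X_*Z\|=\|EZ\|\le\|Ju+b\|\,(\|Z_*\|+\|p\|).
\]
The first equation in~\eqref{sys} gives
\[
\|J_*^\top p\|\le\|(H+\mu I)u+a\|+\delta\|p\|.
\]
Insert both bounds into Lemma~\ref{lem:dual}. For small $\delta$ we have
$\kappa(\delta+\|Ju+b\|)\le\frac12$, so the terms containing $\|p\|$ can be
moved to the left. Thus there is a constant $c_1$ such that, for all
sufficiently small $\delta$ and all $\mu\ge0$,
\begin{equation}\label{pbound}
\|p\|\le c_1\bigl(\|a\|+\|b\|+(1+\mu)\|u\|\bigr).
\end{equation}
The second assertion therefore follows from the first after enlarging $c$.

Suppose that the first assertion fails for $(\delta,c)=(1/j,j)$ for all
large $j$. We obtain a sequence of data and solutions, whose index we
suppress, along which
\[
H\to H_*,\quad J\to J_*,\quad\sigma\to0,\quad 0<t:=\|u\|\to0,\quad
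\|a\|+\|b\|=o(t).
\]
We may assume that $u/t$ tends to a unit vector $\bar u$. Take the inner
product of the first equation in~\eqref{sys} with $u$, and substitute
$Ju=w-\sigma p-b$. Together with~\eqref{pbound}, this gives
\begin{equation}\label{energy}
\ip{Hu}{u}+\mu t^2-\ip wp=-\ip au-\ip bp-\sigma\|p\|^2
\le(1+\mu)\,o(t^2).
\end{equation}
Since $-\ip wp\ge0$, we get $\mu\le\|H\|+(1+\mu)\,o(1)$, so $\mu$ is
bounded. Then $p=\mathcal O(t)$ by~\eqref{pbound}. Consequently $Z\to Z_*$
and $(0,E/t)=w/t\to J_*\bar u$, which means that
\[
g'(x_*)\bar u=0,\qquad (Y-X_*)/t=E/t\to\A\bar u\in\T.
\]
By~\eqref{comp}, $0\le\ip{Z_*}{Y}=\ip{Z_*}{E}\le-\ip wp=\mathcal O(t^2)$.
Hence
\[
\ip{\nabla f(x_*)}{\bar u}=\ip{\lambda_*}{J_*\bar u}
=\lim\ip{Z_*}{E}/t=0,
\]
and $\bar u\in C$. Now drop the term $\mu t^2\ge0$ from the left side
of~\eqref{energy}, apply Lemma~\ref{lem:curv}, and divide by $t^2$. The
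cubic term in $E$ is $\mathcal O(t^3)$, so in the limit
\[
\ip{H_*\bar u}{\bar u}+2\ip{Z_*}{(\A\bar u)X_*^\dagger(\A\bar u)}\le0.
\]
This contradicts (A2).
\end{proof}

The facts that we need about the subproblems follow from a change of
variables.

\begin{lemma}\label{lem:sub}
Let $\sigma(v)>0$. Then $\mathrm Q(v)$ has a global minimizer, and each
such minimizer satisfies~\eqref{kkt} for some $\mu\ge0$. Each local
minimizer of $\mathrm P(v)$ satisfies~\eqref{kkt} with $\mu=0$.
\end{lemma}

\begin{proof}
Use $s=G(x)+J(x)\xi+\sigma(v)(\pi-\lambda)$ as a variable in place of
$\pi$. This affine change is invertible, and it turns the feasible sets of
$\mathrm P(v)$ and $\mathrm Q(v)$ into $\R^n\times K$ and
$B(0,\nu)\times K$. On the latter set the objective is continuous and
coercive, so it attains its minimum. Its partial gradients in $\xi$ and $s$
are $\nabla f(x)+H(v)\xi-J(x)^\top\pi$ and $\pi$. Minimality over the cone
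$K$ gives $s\perp\pi\in K^+$. Minimality in $\xi$ makes the first gradient
equal to $0$ over $\R^n$, and to $-\mu\xi$ for some $\mu\ge0$ over the
ball.
\end{proof}

The convergence theorem now follows by applying Proposition~\ref{prop}
twice.

\begin{theorem}\label{thm}
Assume {\rm(A1)} and {\rm(A2)}. For every sufficiently small $\nu>0$ there
is $r>0$ such that the following statements hold.
\begin{enumerate}
\item[\rm(a)] If $0<\|v-v_*\|\le r$, then $\sigma(v)>0$ and $\mathrm Q(v)$
has a global minimizer. Each such minimizer is a local minimizer of
$\mathrm P(v)$ and is admissible at $v$.
\item[\rm(b)] If $v_0\in B(v_*,r)$, then Algorithm~\ref{alg} is well
defined. For any choice of admissible pairs, either it stops at $v_*$, or
$v_k\to v_*$ and $\|v_{k+1}-v_*\|=o(\|v_k-v_*\|)$.
\item[\rm(c)] If in addition {\rm(A3)} holds and
$H(v)-H_*=\mathcal O(\|v-v_*\|)$, then the sequence in {\rm(b)} satisfies
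$\|v_{k+1}-v_*\|=\mathcal O(\|v_k-v_*\|^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $v=(x,\lambda)\ne v_*$, put $e=\|v-v_*\|$ and
\begin{align*}
a_0&=\nabla_xL(x,\lambda_*),&
b_0&=G(x)-G_*-\sigma(v)(\lambda-\lambda_*),\\
a_1&=a_0-H(v)(x-x_*),& b_1&=b_0-J(x)(x-x_*).
\end{align*}
Set $(H,J,\sigma)=(H(v),J(x),\sigma(v))$ and $p=\pi-\lambda_*$. By direct
substitution, \eqref{kkt} is the system~\eqref{sys} with
\begin{equation}\label{first}
(u,a,b)=(\xi,\ a_0,\ b_0).
\end{equation}
When $\mu=0$, it is also the system~\eqref{sys} with
\begin{equation}\label{second}
(u,a,b)=(x+\xi-x_*,\ a_1,\ b_1).
\end{equation}
Taylor's formula gives $a_0=H_*(x-x_*)+o(e)$ and
$G(x)-G_*=J(x)(x-x_*)+\mathcal O(e^2)$. Since $H(v)\to H_*$ and
$\sigma(v)=\mathcal O(e)$, it follows that, as $v\to v_*$,
\begin{equation}\label{taylor}
\|a_0\|+\|b_0\|=\mathcal O(e),\qquad a_1=o(e),\qquad b_1=\mathcal O(e^2).
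\end{equation}
Take $\delta$ and $c$ from Proposition~\ref{prop}, and let
$0<\nu\le\delta/2$. Choose $r\in(0,\nu]$ so that, whenever $0<e\le r$, the
numbers $\|H(v)-H_*\|$, $\|J(x)-J_*\|$, $\sigma(v)$, $\|b_0\|$, and
$\|b_1\|$ are at most $\delta$, and
\[
c(\|a_0\|+\|b_0\|)<\nu,\qquad c(\|a_1\|+\|b_1\|)\le e/2.
\]
Fix such a $v$. If $\|\xi\|\le\nu$, then~\eqref{small} holds for
both~\eqref{first} and~\eqref{second}. In particular,
Proposition~\ref{prop} applied to~\eqref{second} shows that every
admissible pair satisfies
\begin{equation}\label{rate}
\|(x+\xi,\pi)-v_*\|\le c(\|a_1\|+\|b_1\|)\le e/2.
\end{equation}

(a) If $\sigma(v)=0$, then $v$ is a KKT point and $(0,\lambda)$ is
admissible at $v$. Then~\eqref{rate} gives $e\le e/2$, which is impossible.
So $\sigma(v)>0$, and by Lemma~\ref{lem:sub} problem $\mathrm Q(v)$ has a
global minimizer. Any such minimizer $(\xi,\pi)$ satisfies~\eqref{kkt} for
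some $\mu\ge0$. Proposition~\ref{prop} applied to~\eqref{first} gives
\[
\|\xi\|\le c(\|a_0\|+\|b_0\|)<\nu.
\]
The ball constraint is thus inactive. Hence $(\xi,\pi)$ is a local
minimizer of $\mathrm P(v)$, and it is admissible by Lemma~\ref{lem:sub}.

(b) By (a), Step~2 can be carried out at every point of
$B(v_*,r)\setminus\{v_*\}$, and Step~1 does not stop there.
By~\eqref{rate}, each iteration at least halves the distance to $v_*$. The
iterates therefore stay in $B(v_*,r)$, and they either reach $v_*$ or
converge to it. The first inequality in~\eqref{rate}, combined
with~\eqref{taylor}, gives the superlinear rate.

(c) Under (A3) we have $a_0=H_*(x-x_*)+\mathcal O(e^2)$. With
$H(v)-H_*=\mathcal O(e)$ this gives $a_1=\mathcal O(e^2)$. Since also
$b_1=\mathcal O(e^2)$, the quadratic rate follows from~\eqref{rate}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Theorem~\ref{thm} contains the main theorem of~\cite{Ya}, including the
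existence of local minimizers of the subproblems and the use of approximate
Hessians. As in that paper, strict complementarity, constraint
nondegeneracy, and the strong SOSC are not assumed.

The proof gives slightly more. Superlinear convergence does not require
(A3), and the step may come from any stationary point of the subproblem
with $\|\xi\|\le\nu$. Also, since no error bound is used, the stabilization
parameter in $\mathrm P(v)$ may be replaced by any function that is
positive for $v\ne v_*$ and tends to zero as $v\to v_*$. Then $b_1=o(e)$,
which suffices for (a) and (b). Part (c) persists if the parameter is
$\mathcal O(\|v-v_*\|)$.

Lemma~\ref{lem:dual} forces the multiplier to be unique. The argument
therefore does not address the degenerate case raised in~\cite{Ya,HS}.

\end{document}
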